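\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Inf}{Inf}

\title{\bf Optimal Polynomial-Time Lipschitz Certificates\\ for Neural Networks of Every Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The semidefinite program \texttt{LipSDP} of Fazlyab, Robey, Hassani, Morari and Pappas bounds the Lipschitz constant of a neural network from above. Their theorem leaves open how much the program loses, and whether another efficient method could lose less. We address both questions at every depth. The loss is measured against the formal Lipschitz constant, the best bound implied by the weights and the slope interval. For networks with scalar output and any fixed number $\ell$ of hidden layers, we prove that the worst-case ratio of \texttt{LipSDP} is exactly the threshold of polynomial-time certification: achieving any smaller ratio is NP-hard. For vector outputs, the two agree within a factor $1.28$ at every depth. These statements use the recently announced proof of the Unique Games Conjecture. Independently of it, we show that the worst-case ratio over all widths lies between $\frac\pi2K_G^{\ell-1}$ and $(1+\frac\pi2)\,2.12^{\ell-1}$, where $K_G>1.71$ is Grothendieck's constant. All results include ReLU networks.
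\end{abstract}

\section{Introduction}

The Lipschitz constant of a map $f\colon\R^n\to\R^m$ in the Euclidean norm is
\[
\Lip(f)=\sup_{x\ne y}\frac{|f(x)-f(y)|}{|x-y|}.
\]
For a neural network this number is hard to compute, so guarantees of robustness and stability rest on upper bounds. Fazlyab et al.\ \cite[Theorem 2]{lipsdp} obtain such a bound $S$ from a linear matrix inequality (LMI). The only data in the LMI are the weights and an interval $[\alpha,\beta]$ containing the slopes of the activation. The best bound that follows from these data is the \emph{formal Lipschitz constant} $F$, the largest gain over all choices of slopes. Thus $\Lip(f)\le F\le S$. This paper concerns the size of $S/F$ and whether any efficient method can reduce it.

\medskip\noindent\textbf{Our contributions.} We strengthen the theorem of \cite{lipsdp} in two ways. We make it two-sided, with a loss that is independent of the widths and has the best possible exponential rate in the depth. We then show that this loss is forced on every polynomial-time certificate, even one that reads the biases and knows the activation function.

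\medskip\noindent\textbf{Our approach.} The dual of \texttt{LipSDP} describes a network whose neurons carry vectors. We round these vectors one layer at a time, by a threshold rule that returns zero almost half of the time. The room left by the zeros carries the linear part of the activation to the next layer. For optimality, we observe that each vector neuron acts, in a basis of its own, like a family of ordinary neurons. This lets us simulate a dual solution by a larger network of the same depth. The simulation can outperform the original scalar network only if a given unique game has a good labeling.

\medskip\noindent\textbf{Our results.} Let $\Gamma_\ell$ be the supremum of $S/F$ over networks with $\ell$ hidden layers, and let $\gamma_\ell$ be the supremum over those with scalar output. Theorem~\ref{thm:ratio} gives
\[
\tfrac\pi2K_G^{\ell-1}\le\Gamma_\ell\le\left(1+\tfrac\pi2\right)2.12^{\ell-1}.
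\]
Theorem~\ref{thm:opt} shows that, unless $\mathrm P=\mathrm{NP}$, the infimum of the ratios achievable in polynomial time equals $\gamma_\ell$ for scalar outputs, and lies between $\Gamma_\ell/1.28$ and $\Gamma_\ell$ in general.

\medskip\noindent\textbf{Related work.} Virmaux and Scaman \cite{virmaux} studied the maximization that defines $F$ and proved that computing Lipschitz constants is NP-hard. The closest earlier work is by Wang, Prakriya and Jha \cite{geolip}, whose term for $F$ we use. They analyze one hidden layer with scalar output, prove $\gamma_1\le\sqrt{\pi/2}$, and point to the matching hardness result of \cite{brs} for the $\infty\to2$ norm. We know of no published counterpart for deeper networks. Other works tighten Lipschitz bounds by polynomial optimization \cite{latorre,chen} or speed up the computation \cite{syed,flip}. Pauli et al.\ \cite{pauli} showed that the non-diagonal multipliers in an early version of \cite{lipsdp} are invalid. A multiplicative guarantee relative to $\Lip(f)$ itself is ruled out by the hardness results in \cite{jordan} and \cite[Section 7]{froese}, which is why $F$ is the benchmark.

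Our rounding is a variant of Krivine's method \cite{krivine,bmmn}. Controlling the signs of the coefficients of an inverse series is an idea of Haagerup \cite{haagerup}, and paying one Grothendieck-type factor per layer is modeled on Krivine's theorem for lattices \cite{lattice}. The conversion of relaxation gaps into hardness is due to Raghavendra \cite{ragh} for constraint satisfaction and to Raghavendra and Steurer \cite{rs} for bilinear forms. We follow their plan, with the decoding argument of \cite{kkmo} and the invariance method of \cite{moo}. The additional task here is to pass unbounded signals through any number of layers without changing the depth or the slope interval.

\subsection{Motivating applications}

\noindent\textbf{Margins of classifiers.} The difference of two class scores is a network with scalar output, and its value divided by a Lipschitz bound is a radius within which the two classes keep their order. This is the setting in which our threshold is exact.

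\medskip\noindent\textbf{Design of tighter certificates.} \texttt{LipSDP} ignores the biases, and it ignores that all neurons apply the same function. Such information can help on particular networks. By Theorem~\ref{thm:opt}, no efficient use of it improves the worst-case ratio for scalar outputs.

\medskip\noindent\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm, and $\|\cdot\|_2$, $\|\cdot\|_{\rm F}$ for the spectral and Frobenius norms. The rows of matrices $X,Y,Z$ are $x_i,y_i,z_i$. Grothendieck's constant $K_G$ is the supremum over matrices $A\neq0$ of
\[
\max_{|y_j|\le1}\sum_i|(AY)_i|\Big/\max_{s\in[-1,1]^n}\|As\|_1 ,
\]
where the $y_j$ may have any dimension. It satisfies $6\pi/11\le K_G<1.783$ \cite{saha,krivine}. We also use the classical fact (see \cite{kn}) that
\begin{equation}\label{eq:little}
\sup_{A\ne0}\ \max_{|y_j|\le1}\|AY\|_{\rm F}\Big/\max_{s\in[-1,1]^n}|As|=\sqrt{\pi/2}.
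\end{equation}

\section{Accuracy and optimality of LipSDP}

\subsection{Problem statement}

Fix rational numbers $0\le\alpha<\beta$, and put $c=(\alpha+\beta)/2$ and $r=(\beta-\alpha)/2$. A network with $\ell\ge1$ hidden layers and weights $W=(W^0,\dots,W^\ell)$, $W^k\in\R^{n_{k+1}\times n_k}$, computes
\[
x^0=x,\qquad x^{k}=\varphi(W^{k-1}x^{k-1}+b^{k-1})\quad(1\le k\le\ell),\qquad f(x)=W^\ell x^\ell+b^\ell .
\]
The activation $\varphi$ acts coordinatewise and has difference quotients in $[\alpha,\beta]$. The letters $D,D_k$ always denote diagonal matrices with diagonal entries in $[\alpha,\beta]$. Define
\[
F(W)=\max_{D_1,\dots,D_\ell}\|W^\ell D_\ell W^{\ell-1}\cdots D_1W^0\|_2 .
\]
Taking difference quotients gives $\Lip(f)\le F(W)$. For the activation $\varphi_*(t)=\max(\alpha t,\beta t)$, which is ReLU when $[\alpha,\beta]=[0,1]$, we have
\begin{equation}\label{eq:bias}
F(W)=\max_{b^0,\dots,b^\ell}\Lip(f).
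\end{equation}
Indeed, by convexity in each $D_k$, some maximizer has all its slopes in $\{\alpha,\beta\}$. The biases can be chosen layer by layer to produce these slopes near $x=0$.

The LMI of \cite[Theorem 2]{lipsdp} asks for $\rho\ge0$ and multipliers $t_{ki}\ge0$ such that, for all $x^0,\dots,x^\ell$ and with $z^k=W^{k-1}x^{k-1}$,
\begin{equation}\label{eq:lmi}
|W^\ell x^\ell|^2-\rho|x^0|^2+2\sum_{k,i}t_{ki}\left(r^2(z_i^k)^2-(x_i^k-cz_i^k)^2\right)\le0 .
\end{equation}
Let $S(W)$ be the infimum of the feasible values of $\sqrt\rho$. Then $\Gamma_\ell$ is the least constant with $S\le\Gamma_\ell F$ for all networks with $\ell$ hidden layers, and $\gamma_\ell$ is the least such constant when $n_{\ell+1}=1$.

\subsection{Description of the relaxation by vector-valued neurons}

\begin{definition}[Trajectory]
A trajectory of dimension $d$ is a sequence of matrices $X^k\in\R^{n_k\times d}$, $0\le k\le\ell$, such that $\|X^0\|_{\rm F}\le1$ and, with $Z^k=W^{k-1}X^{k-1}$,
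\[
|x_i^k-cz_i^k|\le r|z_i^k|\qquad\text{for all }k\ge1\text{ and all }i.
\]
Its value is $\|W^\ell X^\ell\|_{\rm F}$.
\end{definition}

The largest value in dimension one is $F(W)$. Standard duality identifies the largest value overall.

\begin{lemma}\label{lem:dual}
$S(W)$ is the maximum value of a trajectory of any dimension.
\end{lemma}

The next lemma resolves one vector neuron into $d$ scalar neurons.

\begin{lemma}\label{lem:basis}
Let $x,z\in\R^d$ satisfy $|x-cz|\le r|z|$. There are an orthonormal basis $(b_j)$ and slopes $\delta_j\in[\alpha,\beta]$ with $\ip x{b_j}=\delta_j\ip z{b_j}$ for all $j$. Also, every $z\in\R^d$ admits an orthonormal basis with $|\ip z{b_j}|=|z|/\sqrt d$ for all $j$.
\end{lemma}

\subsection{Rounding a single layer}

From now on $\lambda=0.472$, so that $1/\lambda<2.12$.

\begin{lemma}[Rounding with a dead zone]\label{lem:round}
For finite families $(y_j)$ and $(v_i)$ in the unit ball of $\R^d$, there are jointly distributed random variables $\sigma_j,\tau_i\in[-1,1]$ and $\zeta_j\in[0,1]$ such that $|\sigma_j|+\zeta_j\le1$ and
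\[
\E\sigma_j=0,\qquad\E\zeta_j=\lambda,\qquad\E\tau_i\zeta_j=0,\qquad\E\tau_i\sigma_j=\lambda\ip{v_i}{y_j}.
\]
\end{lemma}

The variables $\zeta_j$ allow the following property to pass from one layer to the next.

\begin{definition}[Covering]
A convex set $\mathcal K\subseteq\R^n$ covers $Z\in\R^{n\times d}$ if $Z=AY$ for some $A\in\R^{n\times m}$ and $Y\in\R^{m\times d}$ such that all $|y_j|\le1$ and $A[-1,1]^m\subseteq\mathcal K$.
\end{definition}

\begin{lemma}\label{lem:layer}
Suppose $\mathcal K$ covers $Z$, and $|x_i-cz_i|\le r|z_i|$ for all $i$. Then the convex hull of all vectors $Dz$ with $z\in\mathcal K$ covers $\lambda X$.
\end{lemma}

\subsection{A two-sided certificate for multi-layer networks}

\begin{theorem}[Accuracy at every depth]\label{thm:ratio}
There is a constant $\kappa=\kappa(\alpha,\beta)$ with $K_G\le\kappa<2.12$ such that every network with $\ell$ hidden layers satisfies
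\[
\Lip(f)\le F(W)\le S(W)\le\left(1+\tfrac\pi2\right)\kappa^{\ell-1}F(W).
\]
The base is best possible: $\Gamma_\ell^{1/\ell}$ and $\gamma_\ell^{1/\ell}$ both tend to $\kappa$. Moreover, for every $\ell$,
\begin{equation}\label{eq:compare}
\tfrac\pi2K_G^{\ell-1}\le\sqrt{\tfrac\pi2}\,\gamma_\ell\le\Gamma_\ell\le\sqrt{1+\tfrac\pi2}\,\gamma_\ell .
\end{equation}
\end{theorem}

So infeasibility of the LMI is also informative. If \eqref{eq:lmi} has no solution for a given $\rho$, then some choice of biases gives the $\varphi_*$-network a Lipschitz constant of at least $\sqrt\rho\,\kappa^{1-\ell}/(1+\pi/2)$.

\begin{remark}
The proofs of Lemmas \ref{lem:dual} and \ref{lem:layer} allow each neuron its own slope interval, possibly a single point. The resulting bound $S\le2.12^\ell F$ for scalar outputs, \eqref{eq:scalar} below, therefore extends to skip connections, written as neurons of slope one.
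\end{remark}

\subsection{Optimality among polynomial-time certificates}

We use one deep external result, conjectured by Khot \cite{khot} and proved in the recent preprint \cite{ugt}. Unique games are defined in Appendix~\ref{app:inv}.

\medskip\noindent\textbf{Unique Games Theorem.} \emph{For every $\eta\in(0,1/2)$ there are an integer $q$ and a polynomial-time map from 3SAT formulas to bipartite unique games with $q$ labels, such that satisfiable formulas give value at least $1-\eta$ and unsatisfiable formulas give value at most $\eta$.}

\medskip
A reader who prefers not to rely on \cite{ugt} may read the hardness statements below as conditional on Khot's conjecture. The first says that any gap of \texttt{LipSDP} on a single scalar-output network is an obstacle for all efficient algorithms.

\begin{proposition}[From a gap to hardness]\label{prop:gap}
Fix weights $W$ with $\ell$ hidden layers and scalar output, and fix $\varepsilon>0$. There is a polynomial-time map from 3SAT formulas to rational weights $W'$, with $\ell$ hidden layers and scalar output, such that $F(W')\ge S(W)-\varepsilon$ if the formula is satisfiable and $F(W')\le F(W)+\varepsilon$ otherwise.
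\end{proposition}

A \emph{certificate of ratio $C$} is a polynomial-time algorithm that takes a $\varphi_*$-network with rational weights and biases and returns a number $U$ with
\[
\Lip(f)\le U\le C\,F(W).
\]
It is allowed to return a number below $F(W)$.

\begin{theorem}[Optimality at every depth]\label{thm:opt}
Fix $\ell\ge1$ and assume $\mathrm P\ne\mathrm{NP}$.
\begin{enumerate}
\item For networks with $\ell$ hidden layers and scalar output, \texttt{LipSDP} gives a certificate of every ratio $C>\gamma_\ell$, and there is no certificate of ratio $C<\gamma_\ell$.
\item For arbitrary output dimension, \texttt{LipSDP} gives a certificate of every ratio $C>\Gamma_\ell$, and there is no certificate of ratio $C<\sqrt{\pi/2}\,\gamma_\ell$. In particular there is none of ratio $C<\Gamma_\ell/\sqrt{1+2/\pi}$.
\end{enumerate}
\end{theorem}

Here $\sqrt{1+2/\pi}<1.28$. In both settings, $\kappa$ is therefore the exact growth rate per layer of the best polynomial-time ratio.

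\section{Conclusions and future work}

We have shown that \texttt{LipSDP} is a worst-case optimal certificate for scalar outputs at every depth, and that its asymptotic loss per layer lies between $K_G$ and $2.12$. Two questions remain. We do not know the value of $\kappa$, or whether it equals $K_G$. We also do not know whether the factor $1.28$ for vector outputs can be removed. Our reduction uses the scalar output to control signals that concentrate on a few vertices of the game.

\appendix
\section{Appendix}

\subsection{Proofs of Lemmas \ref{lem:dual} and \ref{lem:basis}}

The program \eqref{eq:lmi} is strictly feasible. To see this, use $2(r^2z^2-(x-cz)^2)\le2(r^2+c^2)z^2-x^2$, put $t_{ki}=t_k$, and choose $t_\ell,\dots,t_1,\rho$ large in that order. Hence $S(W)^2$ equals the optimum of the dual program, and that optimum is attained. The dual variable is a positive semidefinite matrix indexed by the inputs and the neurons. Write it as the Gram matrix of vectors $x_i^k$. The dual constraints then say that these vectors form a trajectory, and the objective is its squared value. This proves Lemma~\ref{lem:dual}.

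Every symmetric $d\times d$ matrix $M$ has constant diagonal in some orthonormal basis: choose by continuity a unit vector $b$ with $b^\top Mb=\operatorname{tr}M/d$, and continue in $b^\perp$. Apply this to $zz^\top-ee^\top$, where $e=(x-cz)/r$. The trace is nonnegative, so $|\ip e{b_j}|\le|\ip z{b_j}|$ for every $j$, which gives the slopes $\delta_j$. For the second assertion of Lemma~\ref{lem:basis}, take $M=zz^\top$. \qed

\subsection{Proof of Lemma \ref{lem:round}}

\textbf{The correlation function.} Put $a=1/5$ and $h=\sqrt{2a}$. Let
\[
H(t)=\E\big[\sgn(g)\mathbf 1_{|g|>h}\sgn(g')\big],
\]
where $g,g'$ are standard Gaussians with correlation $t$. The derivative in $t$ of a bivariate normal distribution function is its density. Since $\sgn(g)\mathbf 1_{|g|>h}=\frac12(\sgn(g-h)+\sgn(g+h))$ almost surely, this gives $H'(t)=\frac2\pi(1-t^2)^{-1/2}e^{-a/(1-t^2)}$. As $H(0)=0$,
\[
H(\sin\theta)=\tfrac2\pi e^{-a}\,\Psi(\theta),\qquad\Psi(\theta)=\int_0^\theta e^{-a\tan^2u}\,du\qquad(|\theta|<\pi/2).
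\]
Let $\theta(w)$ be the inverse of $\Psi$, and let $p(w)=\sin\theta(w)=\sum_kp_kw^k$, an odd function.

\medskip\noindent\textbf{Signs of the coefficients.} Call a function \emph{positive} if all its Taylor coefficients at $0$ are nonnegative. The functions $T=\tan\theta$, $s=\sec\theta$ and $E=e^{aT^2}$ are positive in $\theta$. Since $d\theta/dw=E$, the function $\theta(w)$ is positive. It is real analytic for $|w|<\Psi(\pi/2)$, so by Pringsheim's theorem its series converges in the disc of that radius. The same then holds for $p$.

Applying $d/dw=E\,d/d\theta$ repeatedly gives
\begin{align*}
p'&=E/s,\qquad p''=E^2T(2as-1/s),\qquad p'''=E^3(8a^2s^3T^2+2as-1/s),\\
p''''&=E^4T\left(48a^3s^5T^2+40a^2s^5-12a^2s^3-4as+\cos\theta\right).
\end{align*}
For $a=1/5$, using $s^2-1=T^2$, the last bracket equals
\[
\tfrac{48}{125}s^5T^2+\tfrac{12}{25}s^3T^2+\tfrac8{25}s^5+\left(\tfrac45(s^3+s)-1\right)T^2+(T^2+\cos\theta).
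\]
Each of the five terms is positive. For the last one, the derivatives of $T^2$ at $0$ of even order at least two are positive integers, while those of $\cos\theta$ are $\pm1$. So $p''''$ is positive in $\theta$, and hence in $w$. We conclude that $p_1=1$, $p_3=-1/10$, and $p_k\ge0$ for $k\ge5$.

\medskip\noindent\textbf{Two numerical bounds.} Let $w_0=\frac\pi2e^a\lambda<0.906$. The integrals $I_k=\int_0^{1.6}u^{2k}(1+u^2)^{-1}du$ satisfy $I_0=\arctan1.6$ and $I_k=1.6^{2k-1}/(2k-1)-I_{k-1}$. To four decimals, $I_0,\dots,I_3$ are $1.0122$, $0.5878$, $0.7775$, $1.3196$. The cubic Taylor lower bound for $e^{-x}$ gives
\[
\Psi(\arctan1.6)\ge I_0-\frac{I_1}5+\frac{I_2}{50}-\frac{I_3}{750}>0.908>w_0 .
\]
Thus $p(w_0)<1.6/\sqrt{3.56}<0.849$, and
\begin{equation}\label{eq:abs}
\sum_k|p_k|w_0^k=p(w_0)+w_0^3/5<0.849+0.149<1 .
\end{equation}
The same Taylor bound gives
\[
\mu:=\Pr(|g|\le h)\ge\frac2{\sqrt{5\pi}}\left(1-\frac1{15}+\frac1{250}-\frac1{5250}\right)>0.4729>\lambda .
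\]

\noindent\textbf{The random variables.} Form Krivine's vectors
\[
\bigoplus_k(|p_k|w_0^k)^{1/2}y_j^{\otimes k},\qquad\bigoplus_k\sgn(p_k)(|p_k|w_0^k)^{1/2}v_i^{\otimes k}.
\]
By \eqref{eq:abs} they have norm at most one. Complete them to unit vectors with one new coordinate for each of the two families. Take centered jointly Gaussian variables $g_j,g_i'$ whose covariance is the Gram matrix of these unit vectors. Then $\E g_i'g_j=p(w_0\ip{v_i}{y_j})$. Put
\[
\sigma_j=\sgn(g_j)\mathbf 1_{|g_j|>h},\qquad\zeta_j=\frac\lambda\mu\mathbf 1_{|g_j|\le h},\qquad\tau_i=\sgn(g_i').
\]
We get $\E\tau_i\sigma_j=H(p(w_0\ip{v_i}{y_j}))=\lambda\ip{v_i}{y_j}$. Negating all the Gaussians shows $\E\sigma_j=\E\tau_i\zeta_j=0$. The remaining two properties hold by construction. \qed

\subsection{Proof of Lemma \ref{lem:layer}}

Write $Z=AY$ as in the definition of covering, and $x_i=cz_i+r|z_i|y_i'$ with $|y_i'|\le1$. Then
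\[
\lambda X=A^+\begin{bmatrix}Y\\Y'\end{bmatrix},\qquad A^+=\lambda\begin{bmatrix}cA& r\diag(|z_1|,\dots,|z_n|)\end{bmatrix}.
\]
Fix $(s,s')\in[-1,1]^{m+n}$. Apply Lemma~\ref{lem:round} to the $y_j$ and to $v_i=z_i/|z_i|$, with $v_i=0$ if $z_i=0$. Set
\[
\xi_j=\sigma_j+s_j\zeta_j,\qquad D=\diag(c+rs_i'\tau_i).
\]
Then $\xi\in[-1,1]^m$, so $A\xi\in\mathcal K$. Since $\E\xi_j=\lambda s_j$ and $\E\tau_i\xi_j=\lambda\ip{v_i}{y_j}$,
\[
\E(DA\xi)_i=\lambda c(As)_i+\lambda rs_i'\sum_jA_{ij}\ip{v_i}{y_j}=\lambda\left(c(As)_i+r|z_i|s_i'\right).
\]
Hence $A^+(s,s')=\E[DA\xi]$ lies in the stated convex hull. \qed

\subsection{Proof of Theorem \ref{thm:ratio}}

Lemma~\ref{lem:dual} gives $F\le S$.

\medskip\noindent\textbf{Scalar outputs.} Take an optimal trajectory. Let $\mathcal K_k$ be the convex hull of the values of $X^k$ over all trajectories of dimension one. The unit ball $\mathcal K_0$ covers $X^0$, with $A=\diag(|x_j^0|)$. Covering is preserved by linear maps, so by Lemma~\ref{lem:layer} and induction $\mathcal K_k$ covers $\lambda^kX^k$. If the output is scalar, $[-F,F]$ therefore covers $\lambda^\ell W^\ell X^\ell$. This means that the latter vector equals $\sum_ja_jy_j$ with $\sum_j|a_j|\le F$ and $|y_j|\le1$. Consequently
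\begin{equation}\label{eq:scalar}
\gamma_\ell\le\lambda^{-\ell}.
\end{equation}

\noindent\textbf{Transposition.} By Lemma~\ref{lem:basis}, $|x-cz|\le r|z|$ holds exactly when $x=Uz$ for a symmetric $U$ with spectrum in $[\alpha,\beta]$. So $S(W)$ is the maximum of
\[
\|(W^\ell\otimes I_d)U_\ell\cdots U_1(W^0\otimes I_d)\|_2
\]
over $d$ and over block diagonal $U_k$ with such blocks. Both $S$ and $F$ are thus unchanged when we transpose the weight matrices and reverse their order.

\medskip\noindent\textbf{A special layer.} For a matrix $B$ and an integer $N$, the hidden layer $G(B,N)$ acts on an incoming signal $Z$ as follows. For each row $p$ of $B$ and each $j\le N$ it has two neurons, both with pre-activation $(BZ)_p$. From their outputs $x_{pj}^\pm$ we form
\[
y_j=\frac1{2r}\sum_p(x_{pj}^+-x_{pj}^-).
\]
The linear maps before and after the neurons are absorbed into the adjacent weights. In any dimension, the attainable $(y_1,\dots,y_N)$ are exactly those with
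\begin{equation}\label{eq:gadget}
|y_j|\le\sum_p|(BZ)_p|\qquad\text{for all }j.
\end{equation}
If $W$ has scalar output, let $B_W$ consist of the row $cW^\ell$ followed by the rows of $r\diag(W^\ell)$. For all $z\in\R^{n_\ell}$ and all trajectories,
\begin{equation}\label{eq:last}
\max_D|W^\ell Dz|=\|B_Wz\|_1,\qquad|W^\ell X^\ell|\le\sum_p|(B_WZ^\ell)_p| .
\end{equation}

\begin{lemma}\label{lem:merge}
Let $W$ have $\ell$ hidden layers and scalar output, and let $\widetilde W$ have $\tilde\ell$ hidden layers and scalar input. There is a network with $\ell+\tilde\ell-1$ hidden layers, the input dimension of $W$ and the output dimension of $\widetilde W$, for which $F=F(W)F(\widetilde W)$ and $S\ge S(W)S(\widetilde W)$. For rational weights it is computable in polynomial time.
\end{lemma}

\begin{proof}
Let $u$ be the column $\widetilde W^0$, let $M=[\,cu\ \ r\diag(u)\,]$, and let $N$ be the number of columns of $M$. Replace the last hidden layer of $W$ by $G(B_W,N)$, and use $My$ in place of the output of the first hidden layer of $\widetilde W$.

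The largest output norm that the rest of $\widetilde W$ can produce from $My$ is a convex even function of $y$. Its maximum on $[-1,1]^N$ is attained with first coordinate $1$, where $My$ ranges over the vectors $Du$. So this maximum is $F(\widetilde W)$, and \eqref{eq:gadget}, \eqref{eq:last} give the formula for $F$.

An optimal trajectory of $\widetilde W$ has $\widetilde X^1=MY$ with all $|y_j|\le1$. Pad it and an optimal trajectory of $W$ to a common dimension. By \eqref{eq:gadget} and \eqref{eq:last}, the new layer can output $S(W)Y$. Continuing with $S(W)\widetilde X^k$ gives the bound on $S$.
\end{proof}

\begin{lemma}\label{lem:out}
Fix $\ell$ and $n_0$, and let $\gamma$ be the least constant with $S\le\gamma F$ for scalar outputs. The least constant for arbitrary outputs lies between $\sqrt{\pi/2}\,\gamma$ and $\sqrt{1+\pi/2}\,\gamma$.
\end{lemma}

\begin{proof}
By \eqref{eq:little} and \eqref{eq:gadget}, a scalar input followed by $G(1,N)$ and a suitable matrix $A$ has $S/F$ arbitrarily close to $\sqrt{\pi/2}$. Lemma~\ref{lem:merge} gives the lower bound.

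For the upper bound take an optimal trajectory and write $Z=Z^\ell$. Let $\mathcal Z\subset\R^{n_\ell}$ be the compact set of values of $Z^\ell$ in dimension one. Replacing the last hidden layer by $G(B,1)$ gives a network with scalar output, so for every $B$,
\[
\sum_p|(BZ)_p|\le\gamma\max_{\xi\in\mathcal Z}\|B\xi\|_1 .
\]
We now argue as in Pietsch's domination theorem. Let $a_p$ run over the rows of $W^\ell$ and of $I_{n_\ell}$, and take $B$ with rows $\omega_pa_p$ for a probability vector $\omega$. The minimax theorem gives a random $\xi\in\mathcal Z$ with $|a_pZ|\le\gamma\,\E|a_p\xi|$ for all $p$. By Jensen's inequality,
\[
|z_i|\le\gamma\,\E|\xi_i|,\qquad\|W^\ell Z\|_{\rm F}\le\gamma\,\E|W^\ell\xi| .
\]
Choose $Q$ with $\|Q\|_{\rm F}=1$ and $\ip Q{W^\ell X^\ell}=S$, and let $v_i$ be the rows of $(W^\ell)^\top Q$. Then
\[
S\le c\|W^\ell Z\|_{\rm F}+r\sum_i|v_i||z_i|\le\gamma\,\E\Big[c|W^\ell\xi|+r\sum_i|v_i||\xi_i|\Big].
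\]
Let $u$ be a unit vector with $\ip u{W^\ell\xi}=|W^\ell\xi|$. Put $y=u+\sqrt{\pi/2}\,Qg$, where $g$ is an independent standard Gaussian vector. Then $\E|y|^2=1+\pi/2$. Shifting a symmetric variable cannot reduce its mean absolute value, so $\E_g|((W^\ell)^\top y)_i|\ge|v_i|$. Finally,
\[
F|y|\ge\max_D\ip y{W^\ell D\xi}=c\ip y{W^\ell\xi}+r\sum_i|((W^\ell)^\top y)_i||\xi_i| .
\]
Taking expectations gives $S\le\gamma\sqrt{1+\pi/2}\,F$.
\end{proof}

\noindent\textbf{Completion of the proof.} For $j\ge0$, let $R_j$ be the worst ratio for $j+1$ hidden layers with scalar input and scalar output. By \eqref{eq:scalar}, $1\le R_j\le\lambda^{-j-1}$. By Lemma~\ref{lem:merge}, $R_{i+j}\ge R_iR_j$, and in particular $R_0=1$. The network $G(1,N)$ followed by $G(A,1)$ shows $R_1\ge K_G$. Fekete's lemma now gives
\[
\kappa:=\lim_jR_j^{1/j}=\sup_{j\ge1}R_j^{1/j}\in[K_G,1/\lambda],\qquad K_G^j\le R_j\le\kappa^j .
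\]
By transposition, $\gamma_\ell$ is also the worst ratio for scalar input and arbitrary output. Lemma~\ref{lem:out} therefore places both $\gamma_\ell/R_{\ell-1}$ and $\Gamma_\ell/\gamma_\ell$ in $[\sqrt{\pi/2},\sqrt{1+\pi/2}\,]$. All assertions follow. \qed

\subsection{An invariance estimate for unique games}\label{app:inv}

A unique game is a bipartite multigraph on a vertex set $V$, without isolated vertices, with a permutation of $\{1,\dots,q\}$ on each edge. Let $(v,v',\pi)$ be a uniformly random oriented edge, where reversing the orientation inverts $\pi$. Both $v$ and $v'$ have the same law $\nu$. A labeling $L\colon V\to\{1,\dots,q\}$ satisfies the edge if $L(v)=\pi(L(v'))$. The value of the game is the largest probability of this event.

Fix $d$. A \emph{frame} is a finite set $\Omega\subset\R^d$ of vectors of length $\sqrt d$ whose uniform distribution has mean zero and covariance $I_d$. An orthonormal basis gives the frame $\{\pm\sqrt d\,b_j\}$. The $d+1$ vertices of a regular simplex give a frame $\Omega_0$.

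Let $\mathcal P$ be the space of polynomials in $w=(w_1,\dots,w_q)\in(\R^d)^q$ that are affine in each block $w_a$. Its $(d+1)^q$ monomials are orthonormal under every product of frames, so all such products define the same norm $\|\cdot\|$ on $\mathcal P$. The influence $\Inf_a(P)$ is the sum of the squared coefficients of the monomials that involve $w_a$. Thus $\sum_a\Inf_a(P)\le\deg(P)\|P\|^2$.

Let $\cH$ be the space of families $P=(P_v)_{v\in V}$ in $\mathcal P$, with $\|P\|^2=\E_{v\sim\nu}\|P_v\|^2$. We write $\E_\Omega$ for the average over $v\sim\nu$ and $w\in\Omega^q$. Evaluation is an isometry $J_\Omega\colon\cH\to L^2(V\times\Omega^q)$. For $\Omega_0$ it is onto, by counting dimensions.

For $\varepsilon\in(0,1)$, let $\mathcal T$ multiply each monomial of degree $j$ by $(1-\varepsilon)^j$, and define
\[
(\cA P)_v(w)=\E\big[(\mathcal TP_{v'})(w_{\pi(1)},\dots,w_{\pi(q)})\,\big|\,v\big].
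\]
On $\Omega_0^q$, the operator $\mathcal T$ resamples each block with probability $\varepsilon$. So $\cA$ is the transition operator of a reversible Markov chain on $V\times\Omega_0^q$. It is therefore a self-adjoint contraction of $\cH$. If a vector-valued function on $V\times\Omega_0^q$ takes values in a convex set, so does its image under $\cA$.

\begin{lemma}\label{lem:inv}
Given $d$ and $\varepsilon$, there is $\eta>0$ such that for every $q$, every game of value at most $\eta$, every frame $\Omega$ and all $P,Q\in\cH$,
\[
\E_\Omega|\cA P\cdot\cA Q|\le\E_{\Omega_0}|\cA P\cdot\cA Q|+\varepsilon\,\|P\|\max_v\|Q_v\| .
\]
\end{lemma}

\begin{proof}
Normalize so that $\|P\|=\max_v\|Q_v\|=1$. We choose parameters $\Lambda,m,\psi,\tau,\eta$ in this order, each depending only on $d$, $\varepsilon$ and the earlier ones.

\emph{Truncation.} Note that $\|(\cA P)_v\|\le\E[\|P_{v'}\|\mid v]$, and likewise for $Q$. Set $P_v$ to zero wherever $\|P_v\|>\Lambda$. By Cauchy--Schwarz at each vertex, each of the two expectations changes by at most $\E_v[\|P_v\|\mathbf 1_{\|P_v\|>\Lambda}]\le1/\Lambda$. Deleting the monomials of degree above $m$ from $P$ and $Q$ changes each by at most $2(1-\varepsilon)^m$. Choose $\Lambda\ge1$ and $m$ so that these changes total at most $\varepsilon/4$. Now all $P_v,Q_v,(\cA P)_v,(\cA Q)_v$ have degree at most $m$ and norm at most $\Lambda$.

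\emph{Fourth moments.} Write $R\in\mathcal P$ as $R_0+\ip{w_q}{R'}$, where $R_0$ and $R'$ do not involve $w_q$. Under any frame,
\[
\E_{w_q}R^4\le R_0^4+6R_0^2|R'|^2+4\sqrt d\,|R_0||R'|^3+d|R'|^4\le(R_0^2+4d|R'|^2)^2 .
\]
Hence $\|R\|_{L^4}^2\le\|R_0\|_{L^4}^2+4d\sum_j\|R_j'\|_{L^4}^2$. Induction on the number of blocks gives the Bonami-type bound
\begin{equation}\label{eq:bonami}
\|R\|_{L^4}^2\le(4d)^{\deg R}\|R\|^2
\end{equation}
under every product of frames.

\emph{Smoothing.} For any $\varepsilon'>0$ there is a smooth compactly supported $\psi\colon\R^2\to\R$ with $\big||st|-\psi(s,t)\big|\le\varepsilon'(1+s^4+t^4)$. By \eqref{eq:bonami} we can fix $\psi$ so that, at each vertex and for each frame, replacing $|st|$ by $\psi(s,t)$ changes the expectation by at most $\varepsilon/8$.

\emph{Good vertices.} Call $v$ good if all influences of $(\cA P)_v$ and $(\cA Q)_v$ are at most $\tau$. At such a vertex, change the frame from $\Omega$ to $\Omega_0$ one block at a time. At block $a$, expand $\psi$ to second order in the parts of the two polynomials that are linear in $w_a$. The frames have the same first and second moments, so only the remainder contributes to the change. Let $i_a$ be the sum of the two influences of block $a$. By \eqref{eq:bonami} the change is at most $C_0i_a^{3/2}$, with $C_0=C_0(d,m,\psi)$. The total is at most $C_0\sqrt{2\tau}\cdot2m\Lambda^2$. Choose $\tau$ to make this at most $\varepsilon/4$.

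\emph{Bad vertices.} Let $V_P$ be the set of $v$ with a label $a(v)$ such that $\Inf_{a(v)}((\cA P)_v)>\tau$. For $v\in V_P$, convexity gives
\[
\E\big[\Inf_{\pi^{-1}(a(v))}(P_{v'})\,\big|\,v\big]>\tau .
\]
So with conditional probability at least $\tau/(2\Lambda^2)$, the label $\pi^{-1}(a(v))$ belongs to the list $\{b:\Inf_b(P_{v'})\ge\tau/2\}$ of $v'$. Each list has at most $2m\Lambda^2/\tau$ elements. Label the vertices independently. With probability $1/2$ a vertex $v$ takes $a(v)$, and otherwise it takes a uniform element of its list. If the chosen option is unavailable, it takes any label. The expected value of this labeling is at least $\nu(V_P)\tau^2/(16m\Lambda^4)$, and it is at most $\eta$.

The same argument applies to $Q$. The vertices that are not good thus have measure at most $32m\Lambda^4\eta/\tau^2$, and the expectation at each is at most $\Lambda^2$. For small $\eta$ they contribute at most $\varepsilon/4$. Adding the errors proves the lemma.
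\end{proof}

\subsection{Proof of Proposition \ref{prop:gap}}

It suffices to prove the statement with errors $O(\sqrt\varepsilon)$ for small rational $\varepsilon$, where the implied constants depend only on $W,\alpha,\beta$. Fix an optimal trajectory $(X^k)$ of dimension $d$, and put $B=B_W$. For $1\le k<\ell$, let $\Omega_{ki}$ be the frame of a basis given by Lemma~\ref{lem:basis} for the pair $x_i^k,z_i^k$. For each row $p$ of $B$, the second part of that lemma gives a frame $\Omega_p'$ with
\begin{equation}\label{eq:flat}
|\ip{(BZ^\ell)_p}{\omega}|=|(BZ^\ell)_p|\qquad\text{for all }\omega\in\Omega_p' .
\end{equation}
Take $\eta\le\varepsilon$ as in Lemma~\ref{lem:inv}, and map the formula to a game by the Unique Games Theorem.

\medskip\noindent\textbf{The network.} The input is $\bx^0\in\cH^{n_0}$, written in orthonormal coordinates. For $1\le k\le\ell$ put
\[
\bz^k=W^{k-1}\cA\bx^{k-1}\in\cH^{n_k}.
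\]
Here $\cA$ acts on each component, so it commutes with the weights. For $k<\ell$, hidden layer $k$ has one neuron for each $i\le n_k$, $v\in V$ and $w\in\Omega_{ki}^q$, with pre-activation $(\bz_i^k)_v(w)$. The outputs of the neurons with index $i$ are mapped back to $\cH$ by $J_{\Omega_{ki}}^*$. For a choice of slopes $D_{ki}$, this means
\[
\bx_i^k=J_{\Omega_{ki}}^*D_{ki}J_{\Omega_{ki}}\bz_i^k .
\]
The last hidden layer is $G(B',1)$, where the rows of $B'$ are the functionals $\nu(v)(2d)^{-q}((B\bz^\ell)_p)_v(w)$, for all $p$, $v$ and $w\in(\Omega_p')^q$. The resulting network $W'$ has $\ell$ hidden layers and width $O_{W,q}(|V|)$. By \eqref{eq:gadget},
\begin{equation}\label{eq:value}
F(W')=\max\sum_p\E_{\Omega_p'}|(B\bz^\ell)_p| ,
\end{equation}
where the maximum is over $\|\bx^0\|\le1$ and the slopes $D_{ki}$.

\medskip\noindent\textbf{Satisfiable formulas.} Let $L$ satisfy a fraction at least $1-\varepsilon$ of the edges. Define the isometry $\iota\colon\R^d\to\cH$ by $(\iota x)_v(w)=\ip x{w_{L(v)}}$. An unsatisfied edge contributes zero to $\ip{\cA\iota x}{\iota x}$, so this inner product is at least $(1-\varepsilon)^2|x|^2$. As $\cA$ is a contraction,
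\[
\|\cA\iota x-\iota x\|\le2\sqrt\varepsilon\,|x| .
\]
Take the input $\bx_j^0=\iota x_j^0$. In layer $k$, give neuron $(i,v,w)$ the slope $\delta_j$ when $w_{L(v)}=\pm\sqrt d\,b_j$, where $b_j,\delta_j$ come from Lemma~\ref{lem:basis} for $x_i^k,z_i^k$. With these slopes,
\[
J_{\Omega_{ki}}^*D_{ki}J_{\Omega_{ki}}\,\iota z_i^k=\iota x_i^k .
\]
The operator on the left has norm at most $\beta$. Induction on $k$ gives $\|\bz_i^k-\iota z_i^k\|=O(\sqrt\varepsilon)$. By \eqref{eq:value}, \eqref{eq:flat} and \eqref{eq:last},
\[
F(W')\ge\sum_p|(BZ^\ell)_p|-O(\sqrt\varepsilon)\ge S(W)-O(\sqrt\varepsilon).
\]

\noindent\textbf{Unsatisfiable formulas.} For $0\le k<\ell$, let $\mathcal Y_k\subset\R^{n_k}$ be the convex hull of the vectors $\pm(W^\ell D_\ell\cdots D_{k+1}W^k)^\top$, and put $h_k(x)=\max_{y\in\mathcal Y_k}\ip yx$. Then $h_0(x)\le F(W)|x|$ and $h_{\ell-1}(x)=\|BW^{\ell-1}x\|_1$. For $k\ge1$, $y\in\mathcal Y_k$ and $z=W^{k-1}x$,
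\begin{equation}\label{eq:rec}
\sum_i\left(cy_iz_i+r|y_iz_i|\right)=\max_D\ip y{Dz}\le h_{k-1}(x).
\end{equation}
Fix any input of norm at most one and any slopes in $W'$. All $\bx^k$ have norm $O(1)$. Define
\[
\Phi_k=\E_{\Omega_0}h_k(\cA\bx^k).
\]
Lemma~\ref{lem:inv}, with $P=(BW^{\ell-1}\bx^{\ell-1})_p$ and $Q=1$, bounds the sum in \eqref{eq:value} by $\Phi_{\ell-1}+O(\varepsilon)$.

Now let $1\le k<\ell$. At each point of $V\times\Omega_0^q$ choose a maximizer in the definition of $h_k(\cA\bx^k)$. Since $J_{\Omega_0}$ is onto, these choices define $\by\in\cH^{n_k}$, and $\max_v\|(\by_i)_v\|=O(1)$. On $V\times\Omega_0^q$, the function $\cA\by$ also takes values in $\mathcal Y_k$. Therefore
\begin{align*}
\Phi_k&=\sum_i\ip{\cA\by_i}{\bx_i^k}=\sum_i\E_{\Omega_{ki}}\big[\cA\by_i\cdot D_{ki}\bz_i^k\big]\\
&\le\sum_i\left(c\ip{\cA\by_i}{\bz_i^k}+r\,\E_{\Omega_{ki}}|\cA\by_i\cdot\bz_i^k|\right)\\
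&\le\E_{\Omega_0}\sum_i\left(c\,\cA\by_i\cdot\bz_i^k+r|\cA\by_i\cdot\bz_i^k|\right)+O(\varepsilon)\ \le\ \Phi_{k-1}+O(\varepsilon).
\end{align*}
The first line uses self-adjointness of $\cA$. The last line uses Lemma~\ref{lem:inv} with $P=(W^{k-1}\bx^{k-1})_i$ and $Q=\by_i$, and then \eqref{eq:rec} pointwise. Finally, $\Phi_0\le F(W)\|\cA\bx^0\|\le F(W)$. Hence $F(W')\le F(W)+O(\varepsilon)$.

\medskip\noindent\textbf{Rational weights.} The operator $\cA$ is rational in the monomial basis. Each $J_\Omega$ and $J_\Omega^*$ acts by the same constant-size matrix at every vertex. Replace these matrices, as well as the $W^k$ and $B$, by rational ones within $\varepsilon$ in operator norm. Approximate the factors $\nu(v)^{-1/2}$ in the input coordinates to relative accuracy $\varepsilon$. Formula \eqref{eq:value} involves a bounded number of operators of bounded norm, so it changes by $O(\varepsilon)$. The construction now runs in polynomial time. \qed

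\subsection{Proof of Theorem \ref{thm:opt}}

Below, $\mathrm{poly}$ denotes a polynomial in the encoding length of the network.

\medskip\noindent\textbf{The certificates.} Relax each trajectory constraint to $|x_i^k-cz_i^k|^2\le r^2|z_i^k|^2+\delta$, with $0<\delta<1$. Projecting back onto the exact constraints, layer by layer, shows that the optimal value grows by at most $2^{\mathrm{poly}}\sqrt\delta$. The feasible Gram matrices now contain a ball of radius $\delta2^{-\mathrm{poly}}$ around a small multiple of the identity, and lie in a ball of radius $2^{\mathrm{poly}}$. So the ellipsoid method computes $S$ to polynomially many bits. Either $F=0$, in which case $S=0$ by Theorem~\ref{thm:ratio}, or $S\ge F\ge2^{-\mathrm{poly}}$. For any fixed $\varepsilon>0$ we can therefore return $U$ with $S\le U\le(1+\varepsilon)S$.

\medskip\noindent\textbf{From the formal constant to the true one.} Given rational weights $W'$ and $\varepsilon>0$, we build a $\varphi_*$-network $f''$ with zero biases, weights $W''$, and the same depth and output dimension, such that
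\begin{equation}\label{eq:true}
F(W')\le\Lip(f'')\le F(W'')\le F(W')+\varepsilon .
\end{equation}
For each hidden neuron of $W'$ add an input coordinate. Carry it to that neuron by two extra neurons per layer, using $\varphi_*(t)-\varphi_*(-t)=(\alpha+\beta)t$. Add $\delta>0$ times the result to the neuron's pre-activation. Fixing the new inputs produces arbitrary biases, so \eqref{eq:bias} gives the first inequality. At $\delta=0$ the formal constant is $F(W')$, and for $\delta\le1$ it grows by at most $2^{\mathrm{poly}}\delta$. A value of $\delta$ with polynomially many bits gives the last inequality.

\medskip\noindent\textbf{Scalar outputs.} Suppose there is a certificate of ratio $C<\gamma_\ell$. Choose scalar-output weights $W$ and $\varepsilon>0$ with $S(W)-\varepsilon>C(F(W)+2\varepsilon)$. Given a formula, apply Proposition~\ref{prop:gap}, then \eqref{eq:true}, and then the certificate. A satisfiable formula gives $U\ge S(W)-\varepsilon$. An unsatisfiable one gives $U\le C(F(W)+2\varepsilon)$. This decides 3SAT in polynomial time.

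\medskip\noindent\textbf{Vector outputs.} Suppose $C<\sqrt{\pi/2}\,\gamma_\ell$. By \eqref{eq:compare}, $\gamma_1\ge\sqrt{\pi/2}$. So there are scalar-output weights $W$ with $\ell$ hidden layers and $\widetilde W$ with one hidden layer such that
\[
S(W)S(\widetilde W)>C\,F(W)F(\widetilde W).
\]
Apply Proposition~\ref{prop:gap} to both, with the same formula. Transpose the second resulting network, and combine the two by Lemma~\ref{lem:merge}. This gives a network with $\ell$ hidden layers. Its formal constant is at least $(S(W)-\varepsilon)(S(\widetilde W)-\varepsilon)$ for a satisfiable formula, and at most $(F(W)+\varepsilon)(F(\widetilde W)+\varepsilon)$ otherwise. For small $\varepsilon$, \eqref{eq:true} and a certificate of ratio $C$ again decide 3SAT. The final assertion follows from \eqref{eq:compare}, which gives $\Gamma_\ell/\sqrt{1+2/\pi}\le\sqrt{\pi/2}\,\gamma_\ell$. \qed

\end{document}
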